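# The Memory–Regret Tradeoff of Non-stationary Stochastic Optimization under $L_{p,q}$-Variation Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a drifting sequence of convex Lipschitz functions on $[0,1]^d$ from noisy gradients, when the drift has $L_{p,q}$-variation at most $V_T$. Chen, Wang and Wang proved the regret bound $T V_T^{p/(3p+d)}$ and asked whether it is tight. We show that it is not, and that for $d\ge2$ the optimal rate depends on the memory of the policy. For every finite $p$ and every $q$, the minimax regret of policies that store $B$ bits is, up to logarithmic factors,
$$\max\Big\{T\,V_T^{\frac{p}{3p+d-1}}\,B^{-\frac{3p+2d-2}{3p+d-1}},\ \sqrt T\Big\}.$$
This holds from polylogarithmic $B$ up to a small power of the inverse per-epoch regret. Gradient descent is therefore optimal among policies with polylogarithmic memory, but it is not minimax. Already in the plane, optimal regret can require memory polynomial in $T$. Our policy keeps a linear sketch of a past cost function and uses convexity to decode how the cost has changed since.

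## 1 Introduction

In non-stationary stochastic optimization, a policy $\pi$ faces convex costs $f_1,\dots,f_T$ on a domain $\mathcal X\subset\mathbb R^d$. In epoch $t$ it picks $x_t$, pays $f_t(x_t)$ and sees a noisy gradient. Its regret is
$$\mathcal R^\pi(f)=\mathbb E\sum_{t=1}^T\Big(f_t(x_t)-\min_{\mathcal X}f_t\Big).$$
Besbes, Gur and Zeevi (2015) showed that the optimal regret has order $TV_T^{1/3}$ when $\|f_{t+1}-f_t\|_\infty$ averages $V_T\ge 1/T$. To capture changes that affect only part of the domain, Chen, Wang and Wang (2019) introduced
$$\mathrm{Var}_{p,q}(f)=\Big(\frac1T\sum_{t<T}\|f_{t+1}-f_t\|_p^q\Big)^{1/q},\qquad \mathcal F_{p,q}(V_T)=\{f:\mathrm{Var}_{p,q}(f)\le V_T\},$$
with a maximum over $t$ when $q=\infty$. They found the optimal regret for smooth, strongly convex costs. For general convex costs they proved the bound $\widetilde O(TV_T^{p/(3p+d)}+\sqrt T)$ and left its tightness open.

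In these works, every optimal rate for gradient feedback is attained by restarted gradient descent, which stores a single point. We show that general convex costs under local change behave differently. Old information remains valuable, and we determine how the regret falls as more of it is stored.

### 1.1 A motivating example of dynamic pricing

Suppose a seller prices two close substitutes. Revenue reacts sharply to the gap between the prices and weakly to their common level, so the cost has a long, thin valley. A change confined to this valley has small $L_p$ norm, yet it can move the optimal prices far. Finding the new optimum is slow, because the slope along the valley is tiny.

Such a change leaves the cost just outside the valley intact. Noisy gradients measure the difference in cost between two nearby points very accurately. A seller who remembers the costs just outside the valley can therefore recover the new valley floor cheaply. How far this idea goes depends on how much the seller can remember.

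### 1.2 Results and techniques

**Main result (informal).** *Let $d\ge2$, $p<\infty$ and $\gamma=(d-1)/p$. Over a polynomial range of $B$, a policy with $B$ bits can sustain regret $\epsilon$ per epoch exactly when $V_T\lesssim\epsilon^{3+\gamma}B^{3+2\gamma}$, up to logarithmic factors.*

The proof has three main ingredients.

1. **A new affinity lemma.** We bound how far an *approximate* minimizer can move under an $L_p$ perturbation. Moving it far requires changing the function on a tube rather than on a ball. This replaces $d$ by $d-1$ in the exponent, already for plain gradient descent.
2. **Sketching the past.** The policy can cheaply observe the valley floor minus an unknown, nearly static baseline. This vector is too long to store. However, the difference between two such vectors is a difference of convex sequences, so it can be decoded from short linear sketches. A convex sequence of height $B^2\epsilon$ has about $B$ degrees of freedom at accuracy $\epsilon$. To defeat the sketch, the environment must therefore disturb a tube of width $B^2\epsilon$ rather than $\epsilon$.
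3. **A lower bound that recycles its randomness.** Classical constructions draw a fresh hidden sign in each batch. Ours fixes $100B$ signs once and sweeps the minimizer across them repeatedly. The policy cannot retain the signs, so it pays for them in every sweep.

### 1.3 Related work

**Variation budgets.** The closest work is Chen, Wang and Wang (2019). For sup-norm variation, Wang (2022), Huang and Wang (2023) and Liu et al. (2025) treat unknown budgets and other kinds of feedback. Sahu, Hogan and Wells (2026) use an $L_{p,q}$ budget on the gradients of strongly convex costs. We know of no published improvement of the exponent $p/(3p+d)$.

**Learning with bounded memory.** Memory lower bounds are known in terms of the dimension for convex optimization (Marsden et al., 2022), the number of experts for online learning (Peng and Rubinstein, 2023), and the number of tasks for continual learning (Chen, Papadimitriou and Peng, 2022). Lyu and Huang (2026) trade memory against batches in Lipschitz bandits. Our problem is convex, fully sequential and of fixed dimension.

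**Borrowed tools.**

- The dynamic regret inequality is from Zinkevich (2003).
- The handling of constraints follows Cutkosky and Orabona (2018), and the addition of iterates follows Cutkosky (2019).
- Gibbs measures are used as in Kalai and Vempala (2006) and Narayanan and Rakhlin (2017).
- The sketch is CountSketch (Charikar, Chen and Farach-Colton, 2002), applied to wavelet coefficients in the spirit of Gilbert et al. (2001).
- The registers adapt sample-and-hold (Estan and Varghese, 2002), and the search resembles that of Agarwal et al. (2013).
- The square-root count of degrees of freedom goes back to Bronshtein (1976).

### 1.4 Notations

Throughout, $r=1/p$, $\gamma=(d-1)/p$ and $\chi=3+2\gamma$. Positive constants $c,C$ depend only on $d$, $p$ and the noise level. We write $|x|$ for the Euclidean norm, $x[k]$ for the $k$-th coordinate, and $e_t(x)=f_t(x)-\min f_t$ for the *loss* of $x$.

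Section 2 gives the model, and Section 3 states the results and the policy. Section 4 proves the upper bound and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Problem formulation

Let $\mathcal X=[0,1]^d$. The costs are fixed in advance, convex and differentiable, with $|f_t|\le1$ and $|\nabla f_t|\le1$. The feedback is $\nabla f_t(x_t)+\xi_t$. Given the past, the law of $\xi_t$ depends only on $(t,x_t)$, and its coordinates are centered and $\sigma^2$-sub-Gaussian for a fixed $\sigma>0$.

A **$B$-bit policy** has a state $m_t\in\{0,1\}^B$. It chooses $x_t$ as a function of $(t,m_t,U)$, and $m_{t+1}$ as a function of $(t,m_t,U)$ and the feedback. Here $U$ is independent randomness, which is not charged to memory. Define
$$\mathcal R_B^*=\inf_{B\text{-bit }\pi}\ \sup_{f\in\mathcal F_{p,q}(V_T)}\mathcal R^\pi(f),$$
where the supremum also ranges over the noise laws. Policies may depend on $T,V_T,p$ and $\sigma$.

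## 3 Main results

Fix $1\le p<\infty$, $1\le q\le\infty$ and $0\le V_T\le1$, and put
$$\epsilon=\max\big\{(V_T/B^{\chi})^{1/(3+\gamma)},\ T^{-1/2}\big\}.\tag{1}$$

**Theorem 3.1 (Upper bound).** *Let $d\ge2$. There are $c,C>0$ such that, if $C\log^C(3/\epsilon)\le B\le\epsilon^{-c}$, an explicit $B$-bit policy has regret at most $C\epsilon T\log^C(3/\epsilon)$ on $\mathcal F_{p,q}(V_T)$.*

**Theorem 3.2 (Minimax lower bound).** *Let $d\ge2$ and $1\le B\le\epsilon^{-1/2}$. Then $\mathcal R_B^*\ge c\,\epsilon T$, already for $N(0,\sigma^2I)$ noise.*

**Proposition 3.3 (Gradient descent).** *For every $d\ge1$, projected gradient descent with a suitable constant step has regret at most $C\big(TV_T^{p/(3p+d-1)}+\sqrt T\big)$.*

**Remark 3.1 (Comparison with Chen, Wang and Wang).** The exponent $p/(3p+d)$ is not optimal for any finite $p$. For $p=1$ and $d=2$, the rate $V_T^{1/5}$ becomes $V_T^{1/4}B^{-5/4}$.

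Since $\mathcal F_{\infty,1}\subseteq\mathcal F_{p,1}$, the lower bound $TV_T^{1/3}$ of Besbes, Gur and Zeevi applies to all policies when $q=1$ and $V_T\ge1/T$. In that setting Proposition 3.3 is minimax for $d=1$. The same bound shows that Theorem 3.1 needs some upper limit on $B$.

**Remark 3.2 (Polynomial memory is necessary).** Let $d\ge2$ and $V_T=T^{-\alpha}$ with $0<\alpha\le1$. There is $\beta_0>0$ such that, for $B=T^\beta$ and $0<\beta\le\beta_0$,
$$\mathcal R^*_B=\widetilde\Theta\big(T^{1-(\alpha+\chi\beta)/(3+\gamma)}\big).$$
Every policy within a factor $T^{o(1)}$ of the unrestricted minimax regret therefore stores at least $T^{\beta_0-o(1)}$ bits.

### 3.1 Policies

**Rescaling.** Let $L=\lceil1/\epsilon\rceil$. We may assume that $L$ is large. Replace $f_t(x)$ by $Lf_t(x/L)$ on $Q=[0,L]^d$. Gradients are unchanged, regret is multiplied by $L$, and Lebesgue $L_p$ norms are multiplied by $L^{1+dr}$. From now on these norms are not normalized by volume.

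**Parameters.** Let $b$ be the largest power of two with $Cb\log^7L\le B$, so that $b\ge\log L$. Put
$$\Lambda=b^\chi,\qquad R=L/\Lambda^2,\qquad A_0=c_0R,$$
where $c_0$ is a small constant. Let $M,W,W'$ be sufficiently large integer powers of $b$, chosen in this order. The exponent $c$ in Theorem 3.1 is chosen last, so that every quantity written $b^{O(1)}$ is at most $L^{1/10}$.

**Comparisons.** To *compare $x'$ with $x$*, obtain a gradient estimate $g$ at a uniform point of the segment $[x,x']$ and return $\langle g,x'-x\rangle$. This is unbiased for $f_t(x')-f_t(x)$ and has sub-Gaussian norm at most $C|x'-x|$.

> **Meta-policy.** Restart after every *batch* of $L^2$ epochs. Within a batch, run a master and, for each coordinate $k$, an advisor and an auditor.
>
> 1. In each epoch all $2d+1$ processes name a point. An idle or stopped process names the master's point. One process is drawn uniformly and its point is played. It receives $2d+1$ times the feedback, and the others receive $0$.
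> 2. Advisor $k$ publishes a *hint* $y^k_t\in Q$, initially $0$.
> 3. The master holds $(z,\omega)\in Q\times[0,L]^d$ and $z'$ with $|z'|\le R$. It forms
> $$\tilde x_t=z+z'+\sum_k\omega[k]\,y^k_t/L\tag{2}$$
> and names the projection $x_t$ of $\tilde x_t$ onto $Q$. On receiving $g_t$ it sets $\tilde g_t=g_t+|g_t|\nu_t$, where $\nu_t$ is the unit vector from $x_t$ to $\tilde x_t$ (zero if they coincide). It then takes a projected gradient step of size one in $(z,\omega,z')$ on the linear function $\langle\tilde g_t,\tilde x_t\rangle$.
> 4. Auditor $k$ compares advisor $k$'s point with the master's and sums the results. If the sum exceeds $CL^2\log L$, the advisor is stopped for the rest of the batch.

Each process thus receives an unbiased sub-Gaussian gradient in every epoch. The regret equals the average of the expected total losses of the processes.

> **Sub-policy (advisor $k$).**
>
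> 1. Let $\mu=M^{3/2}/L$. Run $\lceil(L/M)^2\rceil$ steps of projected gradient descent with step $M$ on $f_t(x)+\mu x[k]$, and call the average iterate $x^-$. Repeat with $f_t(x)-\mu x[k]$ to obtain $x^+$. Stop if $x^+[k]-x^-[k]<20A_0$.
> 2. Let $P$ be the least power of two for which $A=(x^+[k]-x^-[k]-2A_0)/(P+1)$ is at most $A_0$. Draw $\vartheta$ uniformly from $[0,1]$ and define the *slices*
> $$\Pi_j=\{x\in Q:\ x[k]=x^-[k]+A_0+(j+\vartheta)A\},\qquad j=0,\dots,P.$$
> Let $o_j$ be the point where the segment $[x^-,x^+]$ meets $\Pi_j$.
> 3. After a uniform random delay in $\{1,\dots,L\}$, work in *blocks* of $L$ epochs. Each block begins with $b^{O(1)}$ *planning epochs*, in which the search below outputs an index $j$. The rest of the block is idle, unless the search left a request unanswered.
> 4. Group the blocks into *stages* of $\lceil R^2/L\rceil$ blocks. The hint during a stage is the average of $o_j$ over the outputs of the previous stage.

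We have $A_0/2\le A\le A_0$ and $32\le P\le C\Lambda^2$. We label each block by its first epoch.

The *profile* $F_t(j)=\min_{\Pi_j}f_t$ is convex in $j$. A *cell* of length $a$, a power of two, is an interval $J=[ia,(i+1)a]\subseteq[0,P]$ with $i$ an integer. We write $\theta_t(J)$ for the increment of $F_t$ over $J$.

**Surveys.** Let $\zeta=1/(b^2P)$. In each slice $\Pi_j$ fix a $(d-1)$-dimensional cube of side $W'$ containing $o_j$, and let $\Psi(j)$ be the mean of $f_1$ over it. Here epochs are numbered within the batch.

A *survey* visits the slices in turn. For each point $x$ of a $\zeta$-grid in $\Pi_j$ within distance $W+1$ of $o_j$, it averages $b^{O(1)}$ comparisons of $x$ with uniform points of the cube. It reports the least average $\hat D(j)$, which estimates $F_t(j)-\Psi(j)$, and the point $\hat x_j$ attaining it. The reports are consumed as a stream. A new survey is run, during the planning epochs, whenever they are needed.

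**The search.** A *request* $(J,h)$ asks for $\theta_t(J)$ to within $h$. The search keeps a bracket of four to six consecutive cells, initially the four quarters of $[0,P]$. For $h=W,W/2,\dots,1$ it requests the second and the second-to-last cells of the bracket.

- If the first answer is below $-h$, it drops the first cell. Otherwise, if the second answer is above $h$, it drops the last cell.
- After a drop it starts again from $h=W$. If only three cells remain, it first halves them, or ends if they have length one.
- It also ends if $h=1$ produces no drop, or if a request is unanswered.

The output is the left endpoint of the second cell.

### 3.2 What the policy remembers

Requests of *type* $(a,h)$, meaning cell length $a$ and accuracy $h$, are served by *records* of that type. A record is opened in some block $s$ on a dyadic interval $I$ consisting of $N$ cells. It has three parts.

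**The sketch** estimates $\theta_t(J)-\theta_s(J)$ in later blocks $t$. In block $s$ it returns $0$. If $N\le b$, it stores $\hat D$ at the cell endpoints and subtracts these values from a new survey.

Suppose $N>b$. For each dyadic $K\subseteq I$ with $N_K\ge2$ cells, define
$$c_K(D)=\big(D(\text{left end})-2D(\text{midpoint})+D(\text{right end})\big)/N_K .$$
These are Haar coefficients of the increments of $D$:
$$\text{increment of $D$ over }J=\frac{\text{increment of $D$ over }I}{N}+\sum_{J\subsetneq K\subseteq I}\pm c_K(D).\tag{3}$$
The sketch stores $\hat D$ at the ends of $I$, together with $C\log L$ independent rows of $Cb\log^2L$ counters. Each row adds $c_K(\hat D)$, with a random sign, to a random counter. The counters are assigned pairwise independently and the signs 5-wise independently.

In block $t$, sketch a new survey in the same way and subtract the stored sketch. In each row, the signed counter of $K$ then estimates $c_K(F_t-F_s)$. Let $\tau=h/(100\log_2L)$. The record *fails* if, for some $K\supsetneq J$, the 5% and 95% quantiles of the row estimates differ by more than $4\tau$. Otherwise it inserts the 5% quantiles into (3).

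**The table** holds measured values of $\theta_s$, rounded to multiples of $h/2$. For each value it keeps the leftmost and rightmost cells entered with that value. These cells and all cells between them are *covered*. A request for a covered cell is answered by that value plus the sketch estimate. The record also fails if, at a request, the table holds more than $Cb$ values.

**The registers** fill the table. A request for an uncovered cell $J=[j,j']$ is unanswered. For the rest of the block, the advisor then compares $\hat x_{j'}$ with $\hat x_j$ once every $h$ epochs. The mean of these comparisons, minus the sketch estimate, is a *reading* of $J$.

Put $n=\lceil C(aA)^2\log L/(hL)\rceil$, and group the record's readings into *phases* of $4nN$. At the start of a phase, each of $b$ registers is cleared and independently picks a uniform position in the phase. From that position on, it collects the readings of the cell read there. If it collects $n$ of them within the phase, it *finishes* and enters their mean in the table.

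**Routing.** For each type and each dyadic length $\rho$, keep a list of *marked* intervals, initially empty.

- A request for $J$ goes to the longest unmarked dyadic interval containing $J$. A record is opened there if none exists.
- If that record fails, it is closed, its interval is marked, and the request is routed again.
- When the list for length $\rho$ reaches seven intervals, it is emptied, and all records of that type with lengths $\rho$ and $\rho/2$ are closed.

New records and records with $N\le b$ do not fail, so routing terminates.

**Memory.** Every open record lives on $[0,P]$ or on half of a marked interval. So at most twelve are open for each of the $O(\log^3L)$ triples $(a,h,\rho)$. Each holds $O(b\log^3L)$ numbers. Clipping the feedback at $L$ and rounding to multiples of $L^{-C}$ changes all estimates below negligibly, so $O(\log L)$ bits per number suffice. The total is $O(b\log^7L)\le B$.

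## 4 Proof of Theorem 3.1

Fix a batch and put
$$v=\sum_t\|f_{t+1}-f_t\|_p,\qquad \lambda=v/(L^r\Lambda).$$
We prove that
$$\text{the regret in the batch is at most } CL^2(1+\lambda)\log^4L.\tag{4}$$
We first show that the master alone achieves (4) unless the costs have a long, thin valley. We then analyze the advisor whose coordinate runs along that valley.

### 4.1 Affinity lemmas

**Lemma 4.1.** *Let $f,f'$ be convex and 1-Lipschitz on $Q$, and let $1\le h\le L$. Let $u^h(f)$ be the mean of the density proportional to $\exp(-f/h)$. Then*
$$f(u^h(f))\le\min f+dh,\qquad |u^h(f)-u^h(f')|\le CL^{1-r}h^{-1-\gamma}\|f-f'\|_p .$$

*Proof.* Let $x^*$ minimize $f$. The substitution $x=x^*+y/\beta$ and convexity show that $\beta^d\int_Q\exp(-\beta(f-\min f))$ is nondecreasing in $\beta$. Its logarithmic derivative at $\beta=1/h$ gives $\mathbb E(f-\min f)\le dh$. Jensen's inequality yields the first claim.

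Now move along the segment from $f$ to $f'$. If $\pi$ is the current density and $u$ its mean, then
$$\dot u=-h^{-1}\int(x-u)(f'-f)(x)\,\pi(x)\,dx.$$
The function $G(x)=|x-u|\pi(x)$ has integral at most $CL$. The $h$-neighborhood of $[u,x]$ in $Q$ has volume at least $c|x-u|h^{d-1}$. On it, the first claim, convexity and the Lipschitz bound give $\pi\ge\exp(-d-1)\pi(x)$. Hence $G\le Ch^{1-d}$. The norm of $G$ dual to $L_p$ is thus at most $CL^{1-r}h^{-\gamma}$, and Hölder's inequality finishes the proof. ∎

Write $u_t=u^1(f_t)$.

**Lemma 4.2.** *If $\lambda\le\Lambda$, then one of the following holds.*

*(a) Some point has loss at most $C$ in every epoch.*

*(b) $|u_t-u_1|\le R$ for all $t$.*

*(c) There are a point $x^\circ\in Q$ and a line $\ell$ such that, for all epochs $s,t$, all $x\in Q$ and all $\kappa\in(0,1]$,*
$$\operatorname{dist}(x,\ell)\le b^{O(1)}(1+e_t(x)),\tag{5}$$
$$e_s\big((1-\kappa)x+\kappa x^\circ\big)\le e_t(x)+\kappa^{-d}b^{O(1)}.\tag{6}$$
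*Moreover, if $k$ is the coordinate of largest modulus in the direction of $\ell$, the numbers $u_t[k]$ span an interval of length at least $cR$.*

*Proof.* Let $\eta\ge1$ be least such that $S=\{e_1\le\eta\}$ satisfies $\eta\operatorname{vol}(S)^r\ge L^r\Lambda^2$. The right side is at least $v$. Let $Y$ be uniform on $S$, and let $x^\circ=\mathbb EY$. For $Z=(1-\kappa)x+\kappa Y$, Hölder's inequality gives
$$|\mathbb Ef_s(Z)-\mathbb Ef_t(Z)|\le\kappa^{-d}\eta.$$
With $\kappa=1$ this shows $\mathbb Ef_t(Y)\le\min f_1+2\eta$. With $\kappa=\frac12$ and $x$ a minimizer of $f_t$, it shows
$$\min f_1-2^d\eta\le\mathbb Ef_t(Z)\le\tfrac12(\min f_t+\min f_1+2\eta).$$
Thus $|\min f_t-\min f_1|\le C\eta$. Jensen's inequality and convexity now give
$$e_s\big((1-\kappa)x+\kappa x^\circ\big)\le(1-\kappa)e_t(x)+C\kappa^{-d}\eta.\tag{7}$$
If $\eta=1$, the choice $\kappa=1$ gives (a).

Otherwise $\eta\operatorname{vol}(S)^r=L^r\Lambda^2$, so $\operatorname{vol}(S)\le L\Lambda^{2p}$. For $\beta\ge1$, convexity gives $\{e_1\le\beta\eta\}\subseteq x^*+\beta(S-x^*)$, where $x^*$ minimizes $f_1$. So (7) with $s=1$ and $\kappa=\frac12$ implies
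$$x-x^\circ\in C(1+e_t(x))(S-S).\tag{8}$$

Suppose (b) fails. By (8), a longest vector of $S-S$ has length at least $cR$. The symmetric body $S-S$ contains a ball of radius $c$, and its volume is at most $C\operatorname{vol}(S)$ (Rogers and Shephard, 1957). Two facts follow.

- $\operatorname{vol}(S)\ge cR$, so $\eta\le C\Lambda^4$.
- $S-S$ lies within distance $C\operatorname{vol}(S)/R\le C\Lambda^{2p+2}$ of the span of that longest vector.

Let $\ell$ be the parallel line through $x^\circ$. Then (8) gives (5), and (7) gives (6). The last claim follows from (5) and the failure of (b). ∎

### 4.2 Regret of the meta-policy

For a sequence $w_t\in Q$, define
$$\operatorname{cost}(w)=\sum_te_t(w_t)+\inf\Big\{L\sum_t|(z,\omega)_{t+1}-(z,\omega)_t|+R\sum_t|z'_{t+1}-z'_t|\Big\}.$$
The infimum is over all feasible representations of $w_t$ in the form (2).

**Lemma 4.3.** *For any two predictable sequences $w,w'$, the regret in the batch is at most*
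$$CL^2\log L+C\,\mathbb E\min\{\operatorname{cost}(w),\operatorname{cost}(w')\}.$$

*Proof.* By optional stopping, an advisor's expected loss exceeds the master's by the expected final value of its auditor's sum. This is at most $CL^2\log L$. By convexity, an auditor's expected loss is at most the average of these two losses. It remains to bound the master's loss.

For $w_t\in Q$ we have $\langle\nu_t,x_t-w_t\rangle\ge0$, and therefore
$$\langle g_t,x_t-w_t\rangle\le\langle\tilde g_t,\tilde x_t-w_t\rangle.$$
Unit-step projected gradient descent on a convex set of diameter $D$, with iterates $\mathsf x_t$ and gradients $\mathsf g_t$, satisfies
$$\sum_t\langle \mathsf g_t,\mathsf x_t-\mathsf w_t\rangle\le\tfrac12D^2+D\sum_t|\mathsf w_{t+1}-\mathsf w_t|+\tfrac12\sum_t|\mathsf g_t|^2\tag{9}$$
for every feasible sequence $\mathsf w_t$. This follows by telescoping $|\mathsf x_t-\mathsf w_t|^2$, as in Zinkevich (2003).

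Apply (9) separately to $(z,\omega)$ and to $z'$. Together with convexity, this gives
$$\sum_te_t(x_t)\le C\operatorname{cost}(w)+CL^2+C\sum_t|g_t|^2+\Big|\sum_t\langle g_t-\nabla f_t(x_t),x_t-w_t\rangle\Big|.$$
The last two terms have expectation at most $CL^2$. The same inequality holds for $w'$, and we take the smaller of the two bounds. ∎

Take $w'_t=u^h(f_t)$ with $h=1+\sqrt{\lambda\Lambda}$, or a constant sequence if $h>L$. Lemma 4.1 gives
$$\operatorname{cost}(w')\le CL^2\big(1+\sqrt{\lambda\Lambda}\big).\tag{10}$$
This proves (4) when $\lambda>\Lambda$.

Now let $\lambda\le\Lambda$. Lemma 4.1 also gives
$$R\sum_t|u_{t+1}-u_t|\le CRL\Lambda^2=CL^2.\tag{11}$$
In case (a) of Lemma 4.2, a constant sequence has cost at most $CL^2$. In case (b) so does $u_t$, represented with $z=u_1$ and $z'=u_t-u_1$.

**From now on we assume case (c) and study advisor $k$.** We analyze the run in which auditor $k$ never stops its advisor, and we justify this in Section 4.6. "With high probability" means with probability $1-O(1/\Lambda)$. Let $\mathcal E$ be the intersection of the boundedly many such events below. Each concentration statement includes a union bound over $L^{O(1)}$ instances.

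### 4.3 Slices and surveys

**Lemma 4.4.** *With high probability, step 1 lasts at most $R^2$ epochs, has total loss at most $L^2$, and does not stop the advisor. Moreover, for all $t$ and $j$:*

*(i) if $e_t(x)\le d$, then $x[k]$ is within $3A_0$ of the interval spanned by the slices;*

*(ii) $F_t(j)\le\min f_t+W$, and $o_j$ and the minimizers of $f_t$ on $\Pi_j$ lie within $W$ of each other and of $\ell$.*

*Proof.* Write $x_\kappa=(1-\kappa)x+\kappa x^\circ$ with $\kappa=A_0/(2\sqrt dL)$, so that $|x_\kappa-x|\le A_0/2$. Let $\bar e$ be the average loss in the first run. The static regret bound for gradient descent and martingale concentration give, for all $x\in Q$,
$$\bar e+\mu x^-[k]\le\max_se_s(x_\kappa)+\mu x_\kappa[k]+CM\log L .$$
If $e_t(x)\le d$, then (6) bounds the maximum by a power of $b$ that does not depend on $M$. For large $M$ we obtain
$$x^-[k]\le x[k]+A_0,\qquad \bar e\le2M^{3/2}.$$
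The second run is symmetric. This proves (i) and the bound on the loss, and the bound on the duration is immediate. It also gives $x^+[k]-x^-[k]\ge cR-2A_0\ge20A_0$.

Averaging (5) and (6) over the iterates shows that $x^\pm$ lie within $b^{O(1)}$ of $\ell$, and that $x^\pm_\kappa$ have loss $b^{O(1)}$ in every epoch. The segment $[x_\kappa^-,x_\kappa^+]$ meets every slice, which bounds $F_t(j)$. By (5) the slice minimizers are within $b^{O(1)}$ of $\ell$, and so is $o_j$. Since $\ell$ crosses the slices at an angle bounded below, (ii) follows. ∎

Averaging over a cube of side $\delta\le L$ in a slice shows that, for $x\in\Pi_j$,
$$|f_t(x)-f_s(x)|\le C\delta+\delta^{-\gamma}\|f_t-f_s\|_{L_p(\Pi_j)}.\tag{12}$$
For a time interval $\mathcal T$, define the *slice variation*
$$\Upsilon(\mathcal T)=\sum_{t\in\mathcal T}\Big(\sum_j\|f_{t+1}-f_t\|_{L_p(\Pi_j)}^p\Big)^{1/p},$$
and let $\Upsilon$ be its value on the whole batch. Averaging over $\vartheta$ and applying Jensen's inequality gives
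$$\mathbb E[A^r\Upsilon]\le v,\qquad\mathbb E\Upsilon\le C\Lambda^4.\tag{13}$$
So $\Upsilon\le\Lambda^5$ with high probability.

**Lemma 4.5.** *With high probability, every survey in every block $t$ satisfies*
$$|\hat D(j)-F_t(j)+\Psi(j)|\le C\zeta,\qquad f_t(\hat x_j)\le F_t(j)+C\zeta .$$

*Proof.* The mean of $f_t$ over the $j$-th cube is within $\Upsilon/(W')^\gamma\le\zeta$ of $\Psi(j)$.

Because of the random delay, a given epoch is a planning epoch with probability at most $b^{O(1)}/L$. By Markov's inequality, with high probability the slice variation over all planning epochs is at most $L^{-1/2}$. By (12) with $\delta=\zeta$, the cost on the slices then moves by at most $C\zeta$ during the planning epochs of any one block.

Each comparison has noise $b^{O(1)}$, so $b^{O(1)}$ repetitions give accuracy $\zeta$. Finally, by Lemma 4.4(ii), the grid comes within $C\zeta$ of a slice minimizer. ∎

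### 4.4 Correctness of the records and the search

**Lemma 4.6.** *With high probability, every answer to a request $(J,h)$ is within $h$ of $\theta_t(J)$. Moreover, if a record on $I$ is opened in block $s$ and fails in block $t$, then $F_s$ or $F_t$ oscillates by more than $H:=b^2h$ on $I$.*

*Proof.* **The sketch.** The baseline $\Psi$ cancels when two surveys are subtracted. This settles the case $N\le b$. For $N>b$, survey errors change a counter by at most $CP\zeta\le\tau$. We may therefore analyze the sketch of the exact vector $F_t-F_s$, which is independent of the hash functions, and allow for an extra error $\tau$. We take a union bound over $s,t,a,h,I,K$.

Condition on the counter assignments and on the sign of $K$. The error $X$ of one row then has $\mathbb EX=0$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hence $(\mathbb E|X|)^2\ge\mathbb EX^2/3$. By Cauchy–Schwarz, each of the events $X\ge0$ and $X\le0$ has probability at least $1/12$. So with high probability the true coefficient lies between the two quantiles, whatever the vector is. If the test passes, each coefficient is estimated within $5\tau$. By (3), the sketch estimate is then within $h/10$.

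Now suppose that a convex $F$ oscillates by at most $H$ on $I$. Outside the first and last $b$ cells, its increments lie in $[-H/b,H/b]$. At most $2b\log_2N$ intervals $K$ contain one of those $2b$ cells; call them exceptional. Because the increments are monotone, the other intervals of any one length satisfy $\sum_K|c_K(F)|\le H/b$.

If both $F_s$ and $F_t$ oscillate by at most $H$, the non-exceptional coefficients of $F_t-F_s$ therefore have total modulus at most $2bh\log_2N$. By Markov's inequality, with probability at least $0.98$ the counter of $K$ receives no other exceptional coefficient, and receives other coefficients of total modulus at most $\tau$. So with high probability both exact quantiles are within $\tau$ of the truth, and the test passes.

**The registers.** We have $n\ge L/b^{O(1)}$. The mean of $n$ readings differs from $\theta_s(J)$ for three reasons.

- The sketch contributes at most $h/10$.
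- The noise contributes at most $h/10$, by concentration over at least $nL/(2h)$ comparisons, each with noise $CaA$.
- Survey errors and drift within blocks contribute at most $C(\zeta+\delta+\delta^{-\gamma}\Upsilon/n)$, by (12). For a small constant $\delta$ this is at most $h/20$.

After rounding, the entered value is within $h/2$ of $\theta_s(J)$.

**The table.** Since $\theta_s$ is monotone, the same bound holds for every covered cell. Answers are therefore within $h$.

If $F_s$ oscillates by at most $H$ on $I$, then $\sum_J|\theta_s(J)|\le2H$. Each value $ih/2$ in the table is witnessed by its own cell with $|\theta_s(J)|\ge(|i|-1)h/2$. So the table holds at most $C\sqrt{H/h}=Cb$ values. ∎

Let $h_t$ be the accuracy of the unanswered request in block $t$, and put $h_t=1$ if there is none.

**Lemma 4.7.** *On $\mathcal E$ the following hold in every block $t$.*

*(i) When a request of accuracy $h$ is made, all cell endpoints in the bracket, other than its two ends, have $F_t\le\min F_t+20h$.*

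*(ii) Some index $j^*$ within distance $3$ of the output has $F_t(j^*)\le\min F_t+20h_t$.*

*Proof.* Answers are correct, so by convexity a drop never removes a minimizer of $F_t$.

Suppose accuracy $h'$ produces no drop. By monotonicity, all inner cells then have $|\theta_t|\le2h'$. There are between two and four inner cells, and every cell of the bracket is adjacent to one of them. Extrapolating from that neighbor shows that the inner endpoints have $F_t\le\min F_t+10h'$.

Taking $h'=2h$ proves (i) for $h<W$, and Lemma 4.4(ii) covers $h=W$. For (ii), take $j^*$ to be the output itself. The exception is a search that ends with three unit cells, where we take a minimizer in the bracket. ∎

### 4.5 Counting the unanswered requests

**Lemma 4.8.** *Given the past at its opening, a record receives at most $4nN(1+3N/b)$ readings in expectation.*

*Proof.* Condition on the start of a phase and fix a register $i$. Couple the run with the *reduced run*, in which register $i$ is disabled and all other randomness is the same. Let $E_i$ be the event that register $i$ finishes and that no other register picked its position. The two runs agree until register $i$ finishes. Off $E_i$, they agree throughout the phase.

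Suppose the reduced run completes the phase. At most $nN$ of its $4nN$ positions are among the last $n-1$ readings of their cell. At most $b\le nN$ positions were picked by other registers. Any other position leads to $E_i$, and the pick of register $i$ is independent of the reduced run. Hence
$$\Pr(\text{phase completed})\le\Pr(E_i)+\Pr(\text{reduced run completes it})\le3\Pr(E_i).$$
Each occurrence of an event $E_i$ enters a previously uncovered cell. So there are at most $N$ occurrences in the life of the record. Summing over registers and phases, the expected number of completed phases is at most $3N/b$. ∎

**Lemma 4.9.** *On $\mathcal E$, the number of records opened with a given type $(a,h)$ and length $\rho$ is at most*
$$C\Big(1+\frac{\Upsilon}{b^{2+2\gamma}\rho^{r}}\Big).$$

*Proof.* While neither of the lists for lengths $\rho$ and $2\rho$ is emptied, at most $14$ such records are opened. So it suffices to show that each emptying of the list for length $\rho$ requires slice variation at least $cH^{1+\gamma}\rho^r$ since the previous emptying, where $H=b^2h$.

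Let $I_1,\dots,I_7$ be the marked intervals, from left to right. Their records were opened after the previous emptying. By Lemmas 4.6 and 4.7(i), this period contains blocks $t,t'$, and there are indices $j_4\in I_4$ and $j_7\in I_7$, such that
$$F_t(j_4)>\min F_t+H,\qquad F_{t'}(j_7)\le\min F_{t'}+H/8 .$$
Let $m$ minimize $F_t$. By symmetry we may assume $m<j_4$; otherwise use $I_1$ in place of $I_7$.

Call an index *stable* if $|F_t-F_{t'}|\le H/8$ there. Suppose that at most $\rho/2$ indices are unstable. Then there are stable indices $j\in I_6$ and $i\in[m,(m+j)/2]$. Since $i\le j\le j_7$, convexity gives $F_{t'}(j)\le F_{t'}(i)+H/8$. Stability then gives
$$F_t(j)-F_t(i)\le3H/8.$$
On the other hand, convexity of $F_t$ gives
$$F_t(j)-F_t(i)\ge\tfrac12\big(F_t(j)-F_t(m)\big)>H/2,$$
a contradiction.

So more than $\rho/2$ indices are unstable. By (12) with $\delta=cH$, each of them has $\|f_t-f_{t'}\|_{L_p(\Pi_j)}\ge cH^{1+\gamma}$. Minkowski's inequality finishes the proof. ∎

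We now combine the two lemmas. A record with $N<b$ lives on $[0,P]$ and is never closed. By Lemma 4.8 it contributes at most $CL^2\log L$ to $\mathbb E[L\sum_th_t]$, where the sum is over blocks. Any other record contributes at most
$$Lh\cdot4nN(1+3N/b)\le C\,\frac{(\rho A)^2}{b}\log L .$$
The bound in Lemma 4.9 is determined once the slices are drawn, so we may sum over that many records. Since $\rho A\le L$,
$$\frac{(\rho A)^2}{b}\cdot\frac{\Upsilon}{b^{2+2\gamma}\rho^r}\le\frac{L^{2-r}A^r\Upsilon}{\Lambda}.$$
By (13) the right side has expectation at most $L^2\lambda$. Summing over the $O(\log^3L)$ triples $(a,h,\rho)$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,L\sum_th_t\Big]\le CL^2(1+\lambda)\log^4L.\tag{14}$$

### 4.6 Completing the proof

**The auditor does not intervene.** We first note a consequence of convexity: if three indices have $F_t\le\min F_t+\Delta$, then $\min F_t\le\min f_t+6\Delta$.

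To see this, extend $F_t$ to real indices by minimizing over the corresponding hyperplanes. By Lemma 4.4(i), a minimizer $m$ of this extension is within $6$ of $[0,P]$. Two of the three indices lie on the same side of $m$, say the right. The first index $j\ge m$ then has $F_t(j+1)-F_t(j)\le\Delta$, and convexity gives $F_t(j)-F_t(m)\le6\Delta$.

Combining this fact with Lemma 4.7(i) and (12), each comparison made for a reading in a block $\mathcal T$ has loss at most $C(h+\Upsilon(\mathcal T))$. There are at most $L/h$ of them per block, so their total loss is at most $C(L^2+L\Upsilon)\le CL^2$. Surveys lose $b^{O(1)}$ per block by Lemma 4.4(ii), and step 1 loses at most $L^2$.

So on $\mathcal E$, the advisor loses at most $CL^2$ in the epochs when it is active. With high probability the martingale part of the auditor's sum stays below $CL^2\sqrt{\log L}$. The threshold is then never reached, and on $\mathcal E$ the run we analyzed coincides with the actual run.

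**The comparator.** Before the second stage, put $w_t=u^{\Lambda^2}(f_t)$. This period has $O(R^2)$ epochs, so by Lemma 4.1 it contributes at most $CL^2$ to the cost.

Consider a later stage. For each block of the previous stage, take a minimizer of that block's cost on $\Pi_{j^*}$, with $j^*$ from Lemma 4.7(ii). Let $\bar x$ be the average of these points. Let $w_t$ be the projection of $u_t$ onto the ball of radius $R/2$ around $\bar x$. Whenever this is undefined, put $w_t=u_t$. The sequence $w$ is predictable.

On $\mathcal E$, convexity and (12) give $f_t(\bar x)\le\min F_t+\Delta$ throughout the stage, where
$$\Delta=20\cdot(\text{mean of $h_s$ over the previous stage})+C+C\,\Upsilon(\text{both stages}).$$
We claim that $e_t(w_t)\le d+2\Delta$. This is clear if $w_t=u_t$.

Otherwise $|u_t-\bar x|>R/2$. Both points are within $b^{O(1)}$ of $\ell$, so their $k$-th coordinates differ by at least $10A_0$. By Lemma 4.4(i), the half of $[u_t,\bar x]$ nearer to $u_t$ meets a slice. Hence
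$$\min F_t\le f_t(u_t)+\tfrac12\big(f_t(\bar x)-f_t(u_t)\big)_+ .$$
This forces $f_t(\bar x)\le f_t(u_t)+2\Delta$. The claim follows because $w_t\in[u_t,\bar x]$.

By Lemma 4.4(ii), $\bar x$ is within $C(A+W)\le R/2$ of the hint. So $w_t$ has the representation $z=0$, $\omega[k]=L$, $z'=w_t-y^k_t$, with the other coordinates of $\omega$ zero. The movement terms in the cost are as follows.

- Switching to this representation costs at most $CL^2$.
- The $O(L^2/R^2)$ stage boundaries cost at most $2R^2$ each.
- Movement within stages costs at most $CL^2$ in total, by (11).

Therefore, on $\mathcal E$,
$$\operatorname{cost}(w)\le C\Big(L^2+L\sum_th_t+R^2\Upsilon\Big).$$
By (13) and (14), $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{cost}(w)]\le CL^2(1+\lambda)\log^4L$. The complement of $\mathcal E$ has probability $O(1/\Lambda)$, and there (10) gives $\operatorname{cost}(w')\le CL^2\Lambda$. Lemma 4.3 now yields (4).

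**Summing over batches.** Since $L^2\le4T$, there are $O(T/L^2)$ batches. Since $\mathrm{Var}_{p,1}\le\mathrm{Var}_{p,q}$, their variations $v$ sum to at most $L^{1+dr}TV_T$. By (4) and (1), the rescaled regret is at most
$$CT\big(1+L^{3+\gamma}V_T/b^\chi\big)\log^4L\le CT\log^CL .$$
Dividing by $L$ proves Theorem 3.1. ∎

## 5 Concluding remarks and open questions

For general convex costs under $L_{p,q}$-variation, memory changes the exponent of the regret in every dimension $d\ge2$. We determined the tradeoff up to logarithmic factors over a polynomial range of memory sizes.

The exponent $c$ that delimits this range is small, and the policy is not designed for practical horizons. We have not determined where the tradeoff saturates, so our results do not give the minimax regret with unlimited memory for $d\ge2$. It would also be useful to extend the upper bound from the cube to other convex domains, and to remove the need to know $p$ and $V_T$.

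## Appendix A. Proof of Theorem 3.2

The stationary costs $\pm c\,x[1]/\sqrt T$ force regret $c\sqrt T$ by the classical two-point argument (Nemirovski and Yudin, 1983). So we may assume that $V_T=\epsilon^{3+\gamma}B^\chi$ and that $T\epsilon^2$ exceeds a large constant. We work on the original domain $[0,1]^d$.

### A.1 Construction

Put
$$N=100B,\qquad\delta=c_1\epsilon N^2,\qquad\Delta=\lfloor c_2N^3/\delta^2\rfloor .$$
We choose $c_2$ small, and then $c_1$ small. Since $B\le\epsilon^{-1/2}$, the width $\delta$ is at most a small constant and $\Delta/N$ is large. Also $\Delta\le C/\epsilon^2\le T$.

Fix two smooth functions.

- $\psi$ on $\mathbb R^{d-1}$ is even and supported in the unit ball, with $\psi(0)=1$.
- $\varphi$ on $\mathbb R$ is supported in $(-\frac12,\frac12)$, with $|\varphi''|\le1$ and $\varphi(u)=\alpha u$ for $|u|\le\frac14$. Here $0<\alpha\le\frac14$ is a constant.

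Let $z_t$ move back and forth across $[0,1]$ at speed $1/\Delta$. Each crossing is a *sweep*. For $x\in[0,1]^d$, write $s=x[1]$ and $y=(x[2]-\frac12,\dots,x[d]-\frac12)/\delta$. For $\iota\in\{\pm1\}^N$ define
$$f_t(x)=c_3\delta\Big[s^2-2z_ts\,\psi(y)+C_1\sqrt{1+|y|^2}+N^{-2}\sum_{j=1}^N\iota_j\,\varphi\big(Ns-j+\tfrac12\big)\Big].$$

**Convexity and boundedness.** Consider the Hessian of the bracket in $(s,y)$. Its $ss$ entry is at least $1$. For $|y|\ge1$ it is block diagonal and positive semidefinite. For $|y|\le1$ its mixed entries are bounded, and its $yy$ block is at least $(2^{-3/2}C_1-C)I$. So $f_t$ is convex when $C_1$ is large. For small $c_3$ we also have $|f_t|\le1$ and $|\nabla f_t|\le1$.

**Variation.** The difference $f_{t+1}-f_t$ is at most $C\delta/\Delta$ in modulus and is supported on a set of volume $C\delta^{d-1}$. Hence
$$\|f_{t+1}-f_t\|_p\le\frac{C\delta^{1+\gamma}}{\Delta}\le \frac{C c_1^{3+\gamma}}{c_2}\,\epsilon^{3+\gamma}N^{\chi}\le V_T .$$
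So $f\in\mathcal F_{p,\infty}(V_T)\subseteq\mathcal F_{p,q}(V_T)$.

### A.2 From regret minimization to testing

Say that epoch $t$ *tests $j$* if $|Nz_t-j+\frac12|\le\alpha/4$. Each sweep contains at least $c\Delta/N$ such epochs for every $j$.

For fixed $s$, the function $f_t$ is convex and even in $y$, so it is least at $y=0$. Put $u=Ns-j+\frac12$. In an epoch that tests $j$, the minimizer has
$$u=Nz_t-j+\tfrac12-\alpha\iota_j/2,$$
so $\iota_ju\le-\alpha/4$ there. The second derivative of $f_t$ in $s$ is at least $c_3\delta$. Any action with $\iota_ju\ge0$ therefore has loss at least $c\delta/N^2\ge c\epsilon$. To avoid this loss, the policy must guess $\iota_j$.

### A.3 The information available in one sweep

Draw $\iota$ uniformly and fix a sweep. Let $Z$ consist of $U$, the state at the start of the sweep, and the feedback during the sweep. Every action in the sweep is a function of $Z$.

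Given $U$, the state carries at most $B$ nats of information about $\iota$. The signs change any gradient by at most $C\delta/N$, so each Gaussian observation adds at most $C\delta^2/N^2$ nats. By the independence of the signs and the chain rule,
$$\sum_jI(\iota_j;Z)\le I(\iota;Z)\le B+C\Delta\delta^2/N^2\le N/50 .$$
So at least half of the indices have $I(\iota_j;Z)\le1/25$. For these indices, Pinsker's inequality shows that every guess of $\iota_j$ from $Z$ is wrong with probability at least $\frac12-\sqrt{1/50}>\frac13$.

The expected regret in the sweep is thus at least $c\epsilon\Delta$. There are at least $T/(2\Delta)$ complete sweeps, so some $\iota$ gives regret at least $c\epsilon T$. ∎

## Appendix B. Proof of Proposition 3.3

Take $\epsilon$ from (1) with $B=1$. Rescale as in Section 3.1 and run gradient descent with unit step, which is step $1/L$ in the original units.

Lemma 4.1 holds for every $d\ge1$. Apply it together with (9) to the comparator $u^1(f_t)$. The rescaled regret is at most
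$$C\Big(T+L^2+L^{2-r}\sum_t\|f_{t+1}-f_t\|_p\Big)\le C\big(T+L^{3+\gamma}TV_T\big)\le CT .$$
Dividing by $L$ gives the claim. ∎
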